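# A Sharp Threshold for the Square-Unfolding Initialization of the Tensor Power Method on Random Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kofidis and Regalia proposed to start the symmetric tensor power method from two successive matrix eigenproblems. They observed that this often beats the Tensor SVD (TSVD) start, and asked for an explanation and an improvement. We give both for large random mixtures. There are $M$ sensors and $N>M$ sources, the mixing matrix is Gaussian, and the cumulants are known exactly. The kurtoses are i.i.d. with a bounded density on $[-b,1]$, $b<1$, that tends to $\rho>0$ at 1. For $N=O(M)$, their initialization has a sharp threshold at $N-M=4M/(\rho\log M)$. Below it, the initial vector approaches the global maximizer and the power method converges to that maximizer, even with kurtoses of both signs. Above it, the initial vector is asymptotically orthogonal to the maximizer. In the same range $N=O(M)$, the TSVD vector is asymptotically orthogonal as soon as $N-M$ exceeds a fixed power of $\log M$. Removing the trace from the unfolding extends global convergence to $N=M^{3/2}$, up to logarithmic factors.

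## 1. Introduction

Blind extraction of a source by kurtosis maximization amounts to the best rank-1 approximation of a fourth-order cumulant tensor. Kofidis and Regalia [1] showed that the Super-Exponential Algorithm (SEA) [3] is the symmetric power method for this problem. With more sources than sensors, the criterion has many local maxima of different quality, and the outcome depends on the starting point. The standard start is the dominant TSVD vector [4]. The alternative of [1, 2] takes the dominant eigenvector of the square unfolding, folds it into a matrix, and takes the dominant eigenvector again.

After comparing the two on random mixtures, [1] leaves three questions open. Why is the second initialization better? How can its failure rate be reduced? Why does the SEA converge with kurtoses of mixed sign? For arbitrary tensors the iteration need not converge [2] unless it is shifted [5], so the last question is really one about typical mixtures.

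Later work treats neighbouring problems. Unfolding methods are well understood for one planted component in Gaussian tensor noise [6, 7]. For random overcomplete tensors there are local guarantees [8, 9] and lower bounds for random starts [10]. Full decomposition algorithms handle about $M^2$ components by solving larger lifted problems [11, 12], and we do not extend that range. To our knowledge, none of these works determines when either initialization selects the *global* maximum. The difficulty is that no component is planted. The best source leads by only about $M^{-1/2}$, while the interference in the unfolding can have much larger norm.

We answer the three questions for the random model of Definition 1. An initialization *succeeds* if its correlation with the optimum tends to one, and *fails* if that correlation tends to zero. Success implies that the SEA converges to the global maximizer (Theorem 1). With $r=N-M$ and a constant $C_0$, the results are as follows.

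| Initialization | Range | Outcome |
|---|---|---|
| TSVD | $r=1$ | wrong limit with probability bounded away from 0 |
| TSVD | $(\log M)^{C_0}\le r=O(M)$ | fails |
| Square unfolding | $1\le r\le(4-\epsilon)M/(\rho\log M)$ | succeeds |
| Square unfolding | $(4+\epsilon)M/(\rho\log M)\le r=O(M)$ | fails |
| Trace-free unfolding | $r\ge M^{2/3}$, $N\le M^{3/2}/(\log M)^{C_0}$ | succeeds |

The explanation is a localization phenomenon in the sense of Anderson [14]. Each eigenproblem consists of a diagonal of source strengths and a coupling between sources. The TSVD couples sources through their correlations, which are large enough to spread its eigenvector over many of them. The square unfolding couples them through *squared* correlations, which are much smaller. However, these have a positive mean, which eventually produces a collective eigenvector. Removing the trace eliminates that eigenvector.

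Related transitions are known for deformed Wigner matrices [15, 16]. Our weighted perturbation bounds and resonance counting adapt standard ideas from random operators [17]. Projecting out the identity direction also appears in spectral tensor decomposition [13]. The thresholds, and the analysis of two nested eigenproblems on a whitened frame, are the contribution of this paper.

The paper is organized as follows. Section 2 defines the model and collects its geometry. Section 3 treats the SEA. Section 4 develops two general lemmas, which Section 5 applies to the three initializations. Section 6 concludes.

**Notation.** Throughout, $M\to\infty$ and $N\le M^2$. "With high probability" (w.h.p.) means with probability $1-o(1)$. "With overwhelming probability" (w.o.p.) means with probability $1-O(M^{-K})$ for every $K$. The latter bounds survive polynomially many unions, so a grid makes them uniform in the real parameters used below. Positive constants $c,C$ may change from line to line. So may $L$, which denotes a fixed power of $\log M$. The constant $C_0$ is sufficiently large compared with all these powers. Logarithms are natural. A *dominant* eigenvector is a unit eigenvector for an eigenvalue of largest modulus.

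## 2. Random Mixtures: Definitions and Properties

### 2.1. The Cumulant Tensor and Three Initializations

The sensors observe $\sum_{j=1}^N f_j\alpha_j$, where $f_j\in\mathbb R^M$ and the $\alpha_j$ are independent, centered, unit-variance sources with kurtoses $\kappa_j$.

**Definition 1 (Random mixture).** The $f_j$ are independent standard Gaussian vectors, and $r=N-M\ge1$. The $\kappa_j$ are i.i.d. and independent of the $f_j$. They have a fixed bounded density supported in $[-b,1]$, where $0\le b<1$, with left limit $\rho>0$ at 1.

Multiplying all kurtoses by a nonzero constant changes nothing. The model therefore includes the uniform law on any interval not centered at zero.

Whitening gives $a_j=(\sum_l f_lf_l^T)^{-1/2}f_j$ and $A=[a_1\cdots a_N]$. Then $AA^T=I$, and $P=A^TA$ is a uniformly random projector of rank $M$. Put
$$p_j=P_{jj},\quad u_j=\frac{a_j}{\sqrt{p_j}},\quad p=\frac MN,\quad q=\frac rN,\quad \mu=\frac qM,\quad m=\min(M,r).$$
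Up to the factor $p^2$, the cumulant tensor and the output kurtosis for a unit vector $w$ are
$$\mathcal T=\sum_j\lambda_ju_j^{\otimes4},\qquad f(w)=\sum_j\lambda_j\langle u_j,w\rangle^4,\qquad \lambda_j=\kappa_j(p_j/p)^2 .$$
The goal is to maximize $|f|$ on the sphere. The SEA is the iteration
$$w\leftarrow \operatorname{sign}(f(w))\,\nabla f(w)/\|\nabla f(w)\|.$$
The isometry $w\mapsto A^Tw$ recovers the combined-response coordinates of [1].

Let $T=\sum_j\lambda_j(u_j\otimes u_j)(u_j\otimes u_j)^T$ be the square unfolding, and let $\Pi=I-\operatorname{vec}(I)\operatorname{vec}(I)^T/M$.

> **Algorithm 1: Three Initializations**
>
> *TSVD.* Take a dominant eigenvector of the mode-1 Gram matrix $\sum_{i,j}\lambda_i\lambda_j\langle u_i,u_j\rangle^3u_iu_j^T$.
>
> *Square unfolding.* Compute a dominant eigenvector $\xi$ of $T$. Take a dominant eigenvector of $\operatorname{unvec}(\xi)$.
>
> *Trace-free unfolding.* Do the same with $\Pi T\Pi$ in place of $T$.

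**Definition 2 (Success and failure).** Let $*$ be the index of the largest $\lambda_j$. An initialization $w(0)$ succeeds if $|\langle w(0),u_*\rangle|\to1$ in probability. It fails if $\langle w(0),u_*\rangle\to0$ in probability.

### 2.2. Geometry of the Whitened Frame

A superscript $(i)$ refers to the mixture whitened after deleting source $i$.

**Fact 1 (Deleting a source).** For each $i$ there is a uniform unit vector $v$, independent of $A^{(i)}$ and the kurtoses, such that for $j\ne i$
$$P_{ij}=\sqrt{p_i(1-p_i)}\,\langle v,a_j^{(i)}\rangle,\qquad p_j=p_j^{(i)}-p_i\langle v,a_j^{(i)}\rangle^2 .$$
Up to a common orthogonal transformation, $u_i=v$ and $a_j=(I-p_ivv^T)^{1/2}a_j^{(i)}$.

Indeed, $S=\sum_{j\ne i}f_jf_j^T$ is orthogonally invariant and independent of $A^{(i)}$. Take $v$ to be the direction of $S^{-1/2}f_i$. This vector has squared norm $p_i/(1-p_i)$, and the formulas follow from the Sherman–Morrison identity.

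Each $p_i$ has the Beta$(M/2,r/2)$ law, and the off-diagonal part of row $i$ of $P$ is uniform on a sphere of radius $\sqrt{p_i(1-p_i)}$. Standard tail bounds give, w.o.p. and for all $i\neq j$,
$$|p_j/p-1|,\ \ |\lambda_j-\kappa_j|,\ \ |\langle u_i,u_j\rangle|\le L\sqrt\mu,\qquad |p_j-p|\le Lpq/\sqrt m .\tag{1}$$
We also use the Hanson–Wright bound on the sphere. For a fixed real or complex matrix $B$, w.o.p.,
$$v^TBv=\operatorname{tr}B/M+O(L\|B\|_F/M).\tag{2}$$

Let $V$ and $W$ have zero diagonal and off-diagonal entries $V_{ij}=\langle u_i,u_j\rangle$ and $W_{ij}=V_{ij}^2-\mu$. Write
$$\beta(x,y)=\|x\|_1\|y\|_2+\|x\|_2\|y\|_1 .$$

**Lemma 1 (Uniform coupling bounds).** W.o.p., for all $x,y\in\mathbb R^N$,
$$|x^TWy|\le L\mu\left(\beta(x,y)+m^{-1/2}\|x\|_1\|y\|_1\right).$$
If $N=O(M)$, then also $|x^TVy|\le LM^{-1/2}\beta(x,y)$.

*Proof:* We first need a tail bound. Let $O$ be an $n\times n$ Haar orthogonal matrix, and let $B,Y$ be symmetric. With probability at least $1-2e^{-t}$,
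$$\left|\operatorname{tr}(BOYO^T)-\tfrac1n\operatorname{tr}B\operatorname{tr}Y\right|\le \tfrac Cn\|B\|_F\left(\|Y\|_F\sqrt t+\|Y\|t\right).\tag{3}$$
We prove this by Gaussian comparison, as in [18]. We may assume $\operatorname{tr}Y=0$. Write a standard Gaussian matrix in polar form $G=OR$. By invariance and Schur's lemma, $\mathbb E[RYR]=c_nY$ for traceless symmetric $Y$. Taking the trace of this map over all symmetric matrices gives $c_n\ge\mathbb E(\operatorname{tr}R)^2/(n(n+1))$. Since $\mathbb E\operatorname{tr}R^2=n^2$ and $\mathbb E\operatorname{tr}R^4\le3n^3$, Hölder's inequality yields $c_n\ge n/6$. By Jensen's inequality, the moment generating function of $\operatorname{tr}(BOYO^T)$ is at most that of $c_n^{-1}\operatorname{tr}(BGYG^T)$. The latter variable is a centered combination of independent $\chi_1^2$ variables, and (3) follows.

Put $\nu=p^2\mu\asymp m/N^2$. Let $Q$ have zero diagonal and entries $Q_{ij}=P_{ij}^2-\nu$, and set
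$$\beta'(x,y)=\nu\left(\beta(x,y)+m^{-1/2}\|x\|_1\|y\|_1\right).$$
Call a vector *flat* if its entries lie in $\{0,\pm1\}$ and at most $N/100$ are nonzero. Take flat $x,y$ with disjoint supports $I,J$, where $|I|\le|J|$. Let $B$ and $Y$ be the $I^c\times I^c$ blocks of $P\operatorname{diag}(x)P$ and $\operatorname{diag}(y)$. Then $\sum x_iy_jP_{ij}^2=\operatorname{tr}(BY)$, and the law of $B$ is orthogonally invariant. Apply (3) with $n=N-|I|$ and $t=|J|\log^2N$. This permits a union bound over all such pairs.

The matrix $B$ is unchanged if $P$ is replaced by $I-P$. Using whichever projector has rank $m$, (1) gives
$$\|B\|_F\le L\left(\sqrt{|I|}\,m/N+|I|\sqrt\nu\right).$$
Hence
$$x^TQy=\frac{\operatorname{tr}Y}{n}\left(x^TQ\mathbf 1-x^TQ\mathbf 1_I\right)+O(L\beta'(x,y)).$$
The row sums of $Q$ are $p_i(1-p_i)-(N-1)\nu=O(L\sqrt\nu)$, so the term containing $Q\mathbf 1$ is also $O(L\beta')$.

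Let $\Theta$ be the maximum of $|x^TQy|/\beta'(x,y)$ over all nonzero flat pairs. We have shown that this ratio is at most $L+\Theta/99$ for disjoint supports. In general $x^TQy=4\,\mathbb E\,x_S^TQy_{S^c}$ for a uniformly random set $S$. Thus $\Theta\le4L+4\Theta/99$, which bounds $\Theta$ by a power of $\log M$.

Every $\{0,\pm1\}$ vector is a sum of boundedly many flat ones. A general $x$ is the integral over $s>0$ of $\operatorname{sign}(x)\mathbf 1_{|x|>s}$ (compare [19]). The $\ell_1$ norms of these layers integrate to $\|x\|_1$, and their $\ell_2$ norms to at most $\|x\|_2\sqrt{1+\log N}$. So $|x^TQy|\le L\beta'(x,y)$ for all $x,y$. Finally, $W_{ij}=Q_{ij}/(p_ip_j)+O(L\mu^{3/2})$ and $\mu\le1/m$, which proves the first claim.

For disjointly supported flat vectors, $x^TPy$ has the law of $\|x\|_2\|y\|_2P_{12}$. It is at most $L\sqrt{|I|}\,|J|/\sqrt N$ in modulus, except with probability $2e^{-|J|\log^2N}$. The same extension to general vectors proves the second claim. ∎

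### 2.3. The Strongest Source

**Lemma 2 (Separation).** Put $g=q/(\sqrt M\log M)$. W.h.p. the following hold.

1. Both $\lambda_*$ and $\kappa_*$ equal $1+O(L\sqrt\mu)$.
2. Every interval of length $\ell$ contains at most $C(N\ell+\log M)$ of the $\lambda_j$, and of the $\kappa_j$.
3. We have $\lambda_*-\lambda_j\ge g$ for $j\ne*$, and $\sum_{j\ne*}(\lambda_*-\lambda_j)^{-1}\le C(N+1/g)\log M$.

*Proof:* Part 1 follows from (1) and $\rho>0$. Given a frame satisfying (1), the $\lambda_j$ are independent with bounded densities. Chernoff's bound then gives part 2. The sum in part 3 follows from part 2 and the gap by dyadic summation, so only the gap remains.

If $r\le\sqrt M$, the same independence shows that the two largest $\lambda_j$ are within $g$ with probability at most $CNg+o(1)=o(1)$.

Let $r>\sqrt M$. Fix $i$ with $\kappa_i>0$, and condition on everything except $t=\|f_i\|^2\sim\chi_M^2$. By Fact 1, increasing $t$ decreases every other $p_j$, while $d\lambda_i/dt=2\lambda_i(1-p_i)/t$. So source $i$ is strongest exactly when $t$ exceeds some $t_0$.

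W.h.p. the strongest source has $\lambda_i\ge3/4$, $1-p_i\ge q/2$ and $t\le M+C\sqrt{M\log M}$. Under these bounds, a lead smaller than $g$ forces $t-t_0\le4Mg/q=4\sqrt M/\log M$. In this range the hazard rate of $\chi_M^2$ is $O(\sqrt{\log M/M})$. The probability of such a narrow win is therefore $O((\log M)^{-1/2})$ times the probability that $i$ wins. Summing over $i$ completes the proof. ∎

## 3. The Super-Exponential Algorithm with Mixed Signs

**Theorem 1 (Global maximizer and its basin).** Let $N\le M^{3/2}/(\log M)^{C_0}$. W.h.p., $|f|$ has a unique maximizer $w_{\rm opt}$ up to sign, and $w_{\rm opt}=u_*+o(1)$. From every unit vector within $1/10$ of $u_*$, the SEA converges to $w_{\rm opt}$, reducing the error at least tenfold at each step.

*Proof:* Let $\chi=L\sqrt\mu$ bound the correlations. Let $\alpha=2N/M$, which bounds $\|\sum u_ju_j^T\|$. Then $\alpha\chi\to0$.

Take $\|w\|\le1$, set $\tau=\sqrt{\chi/\alpha}$, and let $J=\{j:\langle u_j,w\rangle^2>\tau\}$. Gershgorin's theorem gives $|J|\tau\le1+|J|\chi$. Hence $|J|\chi=o(1)$, and the vectors indexed by $J$ are almost orthonormal. The other indices contribute at most $\tau\alpha=o(1)$ to the following sum. Thus, for any index set $I$,
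$$\Big\|\sum_{j\in I}\langle u_j,w\rangle^2u_ju_j^T\Big\|\le\max_{j\in I}\langle u_j,w\rangle^2+o(1).\tag{4}$$

Write $f(w)=\lambda_i\langle u_i,w\rangle^4+h_i(w)$. By (1),
$$|h_i(u_i)|+\|\nabla h_i(u_i)\|^2\le LN\mu^2+L\alpha N\mu^3=o(g),$$
since $N\mu^2/g=r\log M/M^{3/2}$ and $\alpha\mu\le2$. In particular, $f(u_*)=\lambda_*+o(g)$.

By (4), any maximizer $w$ is, up to sign, at distance $d=o(1)$ from some $u_i$. The Hessian of $h_i$ is $o(1)$ on the segment between them. Hence $|\lambda_i|=1-o(1)$, so $\lambda_i>0$, and
$$|f(w)|\le\lambda_i(1-d^2)+|h_i(u_i)|+d\|\nabla h_i(u_i)\|+o(d^2)\le\lambda_i+o(g).$$
Lemma 2 forces $i=*$.

Now take any $i$ with $\lambda_i=1+o(1)$. On the cap $\|w-u_i\|\le1/10$ we have $f>0$, and an SEA step is the normalization of
$$u_i+\frac{\nabla h_i(w)/4}{\lambda_i\langle u_i,w\rangle^3}.$$
On the convex hull of the cap, $\langle u_i,w\rangle\ge0.995$. There (4) bounds the numerator by $0.01+o(1)$ and its derivative by $0.03+o(1)$. The step therefore maps the cap into itself with Lipschitz constant below $1/10$. For $i=*$, every maximizer in the cap is a fixed point. This proves uniqueness and convergence. ∎

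## 4. Initialization as a Localization Problem

### 4.1. A Criterion for Localization

Let $\varphi_1,\dots,\varphi_N$ have Gram matrix $I+\gamma\mathbf 1\mathbf 1^T+Z$. Assume that $Z$ has zero diagonal and
$$|Z_{ij}|\le\zeta,\qquad |x^TZy|\le\zeta\left(\beta(x,y)+\vartheta\|x\|_1\|y\|_1\right).$$
Let $\xi$ be a unit eigenvector of $\sum\tau_j\varphi_j\varphi_j^T$ with eigenvalue $z\ne0$, omitting terms with $\tau_j=0$. Then $\xi=\sum x_j\varphi_j$ with $x_j=\tau_j\langle\varphi_j,\xi\rangle/z$, and
$$\Delta_jx_j=\gamma\mathbf 1^Tx+(Zx)_j,\qquad\Delta_j=z/\tau_j-1 .\tag{5}$$
Define
$$\delta=\min\Big(1,\min_{j\ne*}|\Delta_j|\Big),\qquad H=\sum_{j\ne*}\frac1{|\Delta_j|},\qquad\varepsilon=\zeta\left(2\sqrt{H/\delta}+\vartheta H\right).$$
For vectors vanishing at $*$, put $\|y\|_\Delta^2=\sum|\Delta_j|y_j^2$. The Cauchy–Schwarz inequality gives
$$\|y\|_1\le\sqrt H\|y\|_\Delta,\qquad|y^TZy'|\le\varepsilon\|y\|_\Delta\|y'\|_\Delta.\tag{6}$$

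**Lemma 3 (Localization).** Suppose $\varepsilon\to0$ and $\gamma^2H/\delta\to0$. Suppose also that either $0\le\gamma H\le3/4$, or $\gamma<0$ and $|\gamma|\sum_{j\ne*,\,\Delta_j<0}|\Delta_j|^{-1}\le3/4$. Then $\|\xi-x_*\varphi_*\|=o(|x_*|)$.

*Proof:* Let $x'$ be $x$ with entry $*$ set to zero. Let $S_\pm$ be the sum of its entries with $\pm\Delta_j>0$. Multiply (5) by $\operatorname{sign}(\Delta_j)x_j$ and sum over $j\ne*$:
$$\|x'\|_\Delta^2\le\gamma(S_+^2-S_-^2)+\varepsilon\|x'\|_\Delta^2+(\zeta+|\gamma|)|x_*|\sqrt H\|x'\|_\Delta .$$
In either case the first term on the right is at most $\frac34\|x'\|_\Delta^2$. Hence $\|x'\|_\Delta\le5(\zeta+|\gamma|)\sqrt H|x_*|$. The form of the Gram matrix now gives $\|\sum x'_j\varphi_j\|^2\le3\|x'\|_\Delta^2/\delta=o(x_*^2)$. ∎

### 4.2. A Criterion for Delocalization

**Lemma 4 (Delocalization).** Let $(\log M)^{C_0}\le r=O(M)$. Fix $D=\operatorname{diag}(d_j)$ with $\|D\|\le C$, and fix $\eta$ with $(q^2/M)^{1/3}\le\eta\le1$. Put
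$$k_i=\#\{j:|d_j-d_i|\le\eta\},\qquad H_i=\sum_j(|d_j-d_i|+\eta)^{-1}.$$
W.o.p. the following holds for every $i$ and every symmetric $B$ with $\|B-ADA^T\|\le\eta$. A dominant eigenvector $w$ of $B$ satisfies
$$\langle w,u_i\rangle^{10}\le L\eta^2H_i^2/(rk_i).$$

*Proof:* Let $E$ be the eigenvalue of $w$. Put $z=E+\mathrm i\eta$, $R=(ADA^T-z)^{-1}$ and $R_j=a_j^TRa_j$, so that $\sum R_j=\operatorname{tr}R$. The spectrum of $ADA^T$ lies on one side of $E$, up to $\eta$. The eigenvalues of $R$ thus lie in a sector of angle $3\pi/4$, and $|\operatorname{tr}R|\ge cM$.

We have $R_j=f_j^T(\sum_l(d_l-z)f_lf_l^T)^{-1}f_j$. The Sherman–Morrison identity and the construction in Fact 1 give
$$\frac1{R_j}=d_j-z+\frac{1-p_j}{p_j\,v^TR^{(j)}v}.$$
Deleting one term changes the positive index of $\sum(d_l-s)f_lf_l^T$ by at most one, for every real $s$. Therefore $|\operatorname{tr}R^{(j)}-\operatorname{tr}R|\le\pi/\eta$. Also $\|R^{(j)}\|_F^2=\operatorname{Im}\operatorname{tr}R^{(j)}/\eta$. Applying (1) and (2), uniformly in $E$, we obtain
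$$\frac1{R_j}=d_j-z+\frac r{\operatorname{tr}R}+O\Big(\frac{Lq}{\sqrt{M\eta}}+\frac{Lq}{\sqrt m}\Big).\tag{7}$$
The error is $O(L\eta)$ by the assumption on $\eta$.

Let $t=\langle w,u_i\rangle^2$. Since $\|(ADA^T-\bar z)w\|^2\le2\eta^2$, we have $t\le2\eta^2\|Ru_i\|^2\le C\eta|R_i|$. Then (7) gives
$$\operatorname{Im}\frac r{\operatorname{tr}R}=O(L\eta/t),\qquad\frac1{R_j}=d_j-d_i+O(L\eta/t).$$
Moreover, $|\operatorname{Im}(1/R_j)|=\eta\|Ra_j\|^2/|R_j|^2\ge\eta$. It follows that $|\operatorname{tr}R|\le LH_i/t$. It also follows that each of the $k_i$ nearby indices has $\operatorname{Im}R_j\ge t^2/(L\eta)$. All $\operatorname{Im}R_j$ are positive, so
$$\frac{L\eta}t\ge\frac{r\operatorname{Im}\operatorname{tr}R}{|\operatorname{tr}R|^2}\ge\frac{rk_it^4}{L\eta H_i^2}.\qquad∎$$

## 5. Performance of the Three Initializations

### 5.1. TSVD-Initialization

**Theorem 2 (Failure of the TSVD).**

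1. If $r=1$, then with probability bounded away from zero the TSVD-initialized SEA converges to a point other than $\pm w_{\rm opt}$.
2. If $(\log M)^{C_0}\le r=O(M)$, the TSVD initialization fails.

*Proof:* For $N=O(M)$, bounding the off-diagonal terms by their row sums shows that $p$ times the mode-1 Gram matrix is
$$A\operatorname{diag}\left(\kappa_j^2(p_j/p)^3\right)A^T+O(LN\mu^{3/2})\tag{8}$$
in operator norm.

For part 2, condition on the kurtoses and take $d_j=\kappa_j^2$ and $\eta=(q^2/M)^{1/3}$. The matrix (8) is within $L\sqrt\mu=o(\eta)$ of $ADA^T$. Lemma 2 and Chernoff's bound give $k_*\ge cN\eta$ and $H_*\le LN$. Lemma 4 yields
$$\langle w(0),u_*\rangle^{10}\le L\eta/q\le Lr^{-1/3}\to0.$$

For part 1, write $P=I-yy^T/\|y\|^2$ with $y$ standard Gaussian. Put $t_j=N(1-\kappa_j)$ and $d_j=\kappa_j^2p_j^3$. For bounded $t_j$ and $y_j$,
$$N(1-d_j)=2t_j+3y_j^2+o(1),\qquad N(1-p^2\lambda_j)=t_j+2y_j^2+o(1).$$
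Consider the event that exactly two sources have $t_j\le2$, and that their pairs $(t_j,y_j^2)$ lie respectively in
$$(0,0.01)\times(1,1.01)\quad\text{and}\quad(1.7,1.71)\times(0,0.01).$$
Its probability has a positive Poisson limit. On this event the first source, say $i$, maximizes $d_j$ with a lead of at least $0.3/N$. The second has a larger $\lambda_j$, so $i\ne*$.

The top eigenvalue $e$ of the compression of $D$ to $y^\perp$ lies between the two largest $d_j$ and solves
$$\frac{y_i^2}{d_i-e}=\sum_{j\ne i}\frac{y_j^2}{e-d_j}.$$
The right side is at least $\frac13\sum_{t_j\ge\sqrt N}y_j^2/(1-\kappa_j)$. By Chebyshev's inequality this is at least $cN\log N$ w.h.p. Hence $d_i-e=O(1/(N\log N))$, and $e-d_j\ge c(1+t_j)/N$ for $j\ne i$.

The eigenvector has entries $y_j/(d_j-e)$. Entry $i$ has modulus at least $cN\log N$. The others have norm $O(N)$ in probability, because $\mathbb E\sum y_j^2/(1+t_j)^2=O(1)$. By interlacing, the spectral gap is at least $c/N$, whereas the error in (8) is $O(L/N^2)$. Thus $w(0)=\pm u_i+o(1)$. The last paragraph of the proof of Theorem 1 shows that the SEA converges inside the cap around $\pm u_i$. ∎

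Part 1 exhibits a ranking bias. The TSVD orders sources by $\kappa_j^2p_j^3$, whereas the criterion orders them by $\kappa_j^2p_j^4$.

### 5.2. The Trace-Free Unfolding

Both unfoldings fit Section 4.1, with $\tau_j=\lambda_j$, $Z=W/(1-\mu)$, $\zeta=L\mu$ and $\vartheta=m^{-1/2}$. For the square and trace-free versions, respectively, take
$$\varphi_j=\frac{u_j\otimes u_j}{\sqrt{1-\mu}},\quad\gamma=\frac\mu{1-\mu};\qquad\qquad\varphi_j=\frac{\Pi(u_j\otimes u_j)}{\sqrt{1-\mu}},\quad\gamma=-\frac1{N(1-\mu)}.$$
Removing the trace thus changes the sign of the mean coupling.

Assume $N\le M^{3/2}/(\log M)^{C_0}$, and in the trace-free case also $r\ge M^{2/3}$. Let $z$ be the dominant eigenvalue of $\sum\lambda_j\varphi_j\varphi_j^T$. The Rayleigh quotient at $\varphi_*$ gives
$$|z|\ge\lambda_*(1+\gamma)-LN(\mu+|\gamma|)^2\ge\lambda_*-o(g).\tag{9}$$
Since $\lambda_j\ge-b-o(1)$, we get $|\Delta_j|\ge c(\lambda_*-\lambda_j)$ for $j\ne*$, whatever the sign of $z$. Lemmas 1 and 2 now give
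$$\delta\ge cg,\qquad H\le C(N+1/g)\log M,\qquad\varepsilon+\|Z\|\le L\sqrt{N/M^{3/2}}\to0.\tag{10}$$
If $\gamma<0$ or $r=o(M)$, the Gram matrix has norm at most $1+o(1)$. Negative eigenvalues are then at least $-b-o(1)$, so $z>0$.

**Theorem 3 (Global convergence up to $M^{3/2}$).** If $r\ge M^{2/3}$ and $N\le M^{3/2}/(\log M)^{C_0}$, the trace-free initialization succeeds. W.h.p. the SEA started there converges to $\pm w_{\rm opt}$.

*Proof:* Here $Ng\ge M^{1/6}/\log M$, so $\gamma^2H/\delta\le L/(Ng)\to0$. For $j\ne*$, a negative $\Delta_j$ requires $\lambda_j<0$, and then $|\Delta_j|\ge2-o(1)$. Hence
$$|\gamma|\sum_{j\ne*,\,\Delta_j<0}|\Delta_j|^{-1}\le\tfrac12+o(1).$$
Lemma 3 gives $\operatorname{unvec}(\xi)=\pm u_*u_*^T+o(1)$ in Frobenius norm. Its dominant eigenvector is $\pm u_*+o(1)$, and Theorem 1 applies. ∎

### 5.3. The Square Unfolding

**Theorem 4 (Sharp threshold).** Put $\theta=\rho r\log M/M$.

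1. If $\limsup\theta<4$, the square-unfolding initialization succeeds. W.h.p. the SEA started there converges to $\pm w_{\rm opt}$.
2. If $\liminf\theta>4$ and $N=O(M)$, it fails.

The constant 4 arises from two competing effects. The collective eigenvalue lies near $1+M^{-1/\theta}$ once it separates from the others. The second eigenproblem can still isolate $u_*$ while this excess over 1 is below $M^{-1/4}$.

*Proof:* If $r\le cM/\log M$ with $c$ small, (10) gives $\gamma H\le3/4$. Lemma 3 then proves success, as in Theorem 3. By passing to subsequences, assume from now on that $cM/\log M\le r=O(M)$ and that $\theta$ has a limit in $(0,\infty]$. Then $g\ge M^{-1/2}/L$, $H\le LM$ and $|z|\le C$. Put
$$d=\max(|z|-\lambda_*,g),\qquad h=\gamma\mathbf 1^Tx.$$
By (9), $|z-\lambda_j|\ge d/2$ for $j\ne*$.

*Step 1: entries of the first eigenvector.* Define $\psi_j=1/\Delta_j$ for $j\ne*$, and $\psi_*=0$. We claim that
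$$\|Z\psi\|_\infty\le L(Md)^{-1/2}.\tag{11}$$
First regard $z$ and $d\in[g,C]$ as fixed, and set
$$\Psi(s)=\frac{s(z-s)}{\max(|z-s|,d/2)^2}.$$
For bounded $s$, $|\Psi(s)|\le C/(|z-s|+d)$ and $|\Psi'(s)|\le C/(|z-s|+d)^2$ almost everywhere.

Apply Fact 1 to $\sum_jW_{ij}\Psi(\lambda_j)$, and replace each $p_j$ by $p_j^{(i)}$, including within $\lambda_j$. These quantities differ by at most $L/M$. By Lemma 2, the replacement costs at most $L/(Md)$. The sum becomes
$$(1-p_i)v^TBv-\mu\operatorname{tr}B,\qquad B=\sum_{j\ne i}\Psi\big(\kappa_j(p_j^{(i)}/p)^2\big)\,u_j^{(i)}u_j^{(i)T}.$$
Here $B$ is independent of $v$, and Lemma 2 gives $\|B\|_F\le L\sqrt{M/d}$ and $|\operatorname{tr}B|\le LM$. By (1) and (2), the sum is $O(L(Md)^{-1/2})$. A grid makes this uniform in $z$ and $d$. The term $j=*$ is at most $L/(Md)$, which proves (11).

Let $y=x'-h\psi$, with $x'$ as in Lemma 3. Then
$$Zx=Zy+e,\qquad\|e\|_\infty\le L\left(|h|(Md)^{-1/2}+|x_*|/M\right).$$
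By (5), $\Delta_jy_j=(Zy)_j+e_j$ for $j\ne*$. From (6) we get $\|y\|_1\le2H\|e\|_\infty$, and so $\|Zy\|_\infty\le L\|e\|_\infty$. Therefore, for every $j$ including $*$,
$$|\Delta_jx_j-h|\le L\left(|h|(Md)^{-1/2}+|x_*|/M\right).$$
According to whether $|x_*|\ge M^{3/5}|h|$ or not, one of the following holds for all $j$:
$$|\Delta_jx_j|\le LM^{-3/5}|x_*|,\tag{12a}$$
$$\Delta_jx_j=h(1+O(e_0)),\qquad h\neq0,\quad e_0=L\left((Md)^{-1/2}+M^{-2/5}\right).\tag{12b}$$
In case (12a), taking $j=*$ gives $|z-\lambda_*|\le LM^{-3/5}$ and $d=g$.

*Step 2: the first eigenvalue.* Fix $a\in(0,2/5]$ and put $z_0=1+M^{-a}$. Chebyshev's inequality and (1) show that, w.h.p.,
$$\gamma\sum_j\frac{\lambda_j}{z_0-\lambda_j}=\theta(a+o(1)).\tag{13}$$
The same holds for the sum over positive $\lambda_j$ alone.

If $\lim\theta<4$, choose $1/4<a<\min(2/5,1/\lim\theta)$. Here $z>0$. Suppose $z\ge z_0$. Then (12b) holds, and the definition of $h$ gives
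$$1=\gamma\sum_j\frac{1+O(e_0)}{\Delta_j}\le\theta a+o(1)<1.$$
This contradiction proves $d\le2M^{-a}$.

If $\lim\theta>4$, choose $1/\lim\theta<a<1/4$. For $s\ge z_0$, let $\Delta(s)=\operatorname{diag}(s/\lambda_j-1)$. The argument for (6), now including index $*$, gives
$$\big\||\Delta(s)|^{-1/2}Z|\Delta(s)|^{-1/2}\big\|\le LM^{-3/8}.$$
Hence $\gamma\mathbf 1^T(\Delta(s)-Z)^{-1}\mathbf 1$ is continuous on $[z_0,\infty)$ and tends to zero at infinity. At $z_0$ it differs from (13) by $o(1)$, so it exceeds 1. It therefore equals 1 at some $s>z_0$. There (5) has a nonzero solution, and $s$ is an eigenvalue. Thus $|z|\ge1+M^{-a}$.

*Step 3: the second eigenproblem below the threshold.* The matrix $\operatorname{unvec}(\xi)$ is proportional to $X=\sum x_ju_ju_j^T$. Both alternatives in (12) imply $x_*\ne0$. Rescale $x$ so that $x_*=1$. We claim that
$$t_j:=|x_j|^{-1}-1\ge c(\lambda_*-\lambda_j)/d\qquad(j\ne*).\tag{14}$$
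In case (12a), this follows from $|\Delta_j|\ge c(\lambda_*-\lambda_j)$ and $LM^{-3/5}=o(g)$. In case (12b), we have $|\lambda_j|\le\lambda_*$, and (9) gives
$$\frac{|\Delta_j|}{|\Delta_*|}\ge\frac{z-\lambda_j}{|z-\lambda_*|}\ge1+\frac{\lambda_*-\lambda_j}d.$$
Since $d\le2M^{-a}$ implies $e_0=o(g/d)$, the claim follows.

By (14), $\sum_{j\neq *}1/t_j\le LMd$. The dominant eigenvalue $z_2$ of $X$ therefore satisfies
$$|z_2|\ge u_*^TXu_*\ge1-Ld.$$
Because $a>1/4$, we have $Ld=o(g/d)$. Hence $|z_2/x_j-1|\ge t_j/2$ for $j\ne*$.

Apply Lemma 3 again, now with $\varphi_j=u_j$, $\tau_j=x_j$, $Z=V$, $\zeta=LM^{-1/2}$ and $\gamma=\vartheta=0$. Its parameters satisfy
$$\delta\ge cg/d,\qquad H\le LMd,\qquad\varepsilon\le LdM^{1/4}\to0 .$$
Thus $w(0)=\pm u_*+o(1)$. Together with Theorem 1, this proves part 1.

*Step 4: the second eigenproblem above the threshold.* Now $|z|\ge1+M^{-a}$ with $a<1/4$, so (12b) holds. Put
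$$d_j=|z-1|\,\frac{\kappa_j}{z-\kappa_j},\qquad\eta=M^{-1/4}.$$
The $d_j$ are bounded for either sign of $z$. By (1) and (12b), a multiple of $X$ is within $LM^{a-1/2}+Ce_0=o(\eta)$ of $ADA^T$. Also
$$c|\kappa_j-\kappa_*|\le|d_j-d_*|\le CM^a|\kappa_j-\kappa_*|.$$
Hence $H_*\le LN$ and $k_*\ge cN\eta M^{-a}$ w.h.p. Apply Lemma 4 conditionally on the kurtoses, uniformly over a grid of $z$. It gives
$$\langle w(0),u_*\rangle^{10}\le LM^{a-1/4}\to0.\qquad∎$$

### 5.4. The Exponent 3/2

The proof of Theorem 3 shows that $\xi$ approaches $\pm u_*\otimes u_*$. For this property the exponent $3/2$ is exact.

**Theorem 5 (Loss of localization).** If $M^{3/2}(\log M)^{C_0}\le N\le M^2$, a dominant eigenvector $\xi$ of $\Pi T\Pi$ satisfies $\langle\xi,u_*\otimes u_*\rangle\to0$ in probability.

*Proof:* Work in the space of traceless symmetric matrices, of dimension $n\asymp M^2$. Let $\varphi(v)$ be $\Pi(v\otimes v)$ normalized to unit length. Put $\varphi_j=\varphi(u_j)$ and $K=\sum\lambda_j\varphi_j\varphi_j^T$.

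For uniform $v$, irreducibility gives $\mathbb E\,\varphi\varphi^T=I/n$. For fixed symmetric $B$, the spherical gradient of $\varphi^TB\varphi$ has norm at most $C\|B\varphi\|$. The Poincaré inequality and hypercontractivity for quartic polynomials on the sphere then give, w.o.p.,
$$\varphi^TB\varphi=\operatorname{tr}B/n+O\left(L\|B\|_F/\sqrt{nM}\right).\tag{15}$$

Let $K_j=K-\lambda_j\varphi_j\varphi_j^T$, and use the coordinates of Fact 1, in which $u_j=v$. Let $\Phi$ have columns $\Pi(a_l^{(j)}\otimes a_l^{(j)})/p$. Lemma 1 gives $\|\Phi\|^2\le LN/M^{3/2}$. Replacing $a_l^{(j)}$ by $a_l$ changes $\Phi$ by at most $Cp(\|\Phi\|+\sqrt N/M)$ in norm. The two terms come from the traceless and trace parts of the columns. Thus $K_j$ is within $LM^{-1/2}$ of a matrix independent of $v$.

Take $\eta=M^{-1/2}(\log M)^{C_1}$, with $C_1$ exceeding the logarithmic exponents in these bounds and in (1). For $z=E+\mathrm i\eta$, put
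$$R=(K-z)^{-1},\qquad Y=1+\|R\|_F^2/n,\qquad h_j=\varphi_j^T(K_j-z)^{-1}\varphi_j.$$
A symmetric perturbation of norm at most $\eta/2$ changes $\|R\varphi\|$ and $\|R\|_F$ by at most a factor of two. It changes $\varphi^TR\varphi$ by at most $\eta\|R\varphi\|^2$, and $\operatorname{tr}R$ by at most $\eta\|R\|_F^2$. A rank-one perturbation changes $\operatorname{tr}R$ by $O(1/\eta)$ and $\|R\|_F^2$ by $O(1/\eta^2)$. Apply (15) to the resolvent $R'$ of the independent matrix and to $R'\overline{R'}$. Uniformly in $E$ and $j$, we obtain
$$h_j=\operatorname{tr}R/n+O(\eta Y),\qquad1+\operatorname{Im}h_j/\eta\asymp Y.\tag{16}$$

Let $E$ be the eigenvalue of $K$ at $\xi$, and let $t=\langle\xi,\varphi_*\rangle^2$. We may assume $t\ge\sqrt\eta$. We have
$$(\varphi_j^TR\varphi_j)^{-1}=\lambda_j+1/h_j,\qquad|\varphi_*^TR\varphi_*|\ge t/\eta.$$
So $h_*=-1/\lambda_*+O(\eta/t)$. By (16), $Y\le C/t$, and every $h_j$ equals $-1/\lambda_*+O(\eta/t)$.

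Consider the $\asymp N\eta$ sources with $\kappa_j\ge1-\eta$. Each has $\|R\varphi_j\|\ge|\varphi_j^TR\varphi_j|\ge ct/\eta$. By Lemma 1 and $N\le M^2$, their Gram matrix has norm at most $L$. Consequently
$$Cn/t\ge\|R\|_F^2\ge Nt^2/(L\eta),$$
and $t^3\le LM^{3/2}/N\to0$. ∎

## 6. Concluding Remarks

For the mixtures of Definition 1, the advantage observed in [1] reflects a difference of scale. The TSVD can select the wrong source when there is only one source too many. The square unfolding tolerates almost $4M/(\rho\log M)$ extra sources. One projection, which requires no knowledge of $N$, raises this to nearly $M^{3/2}$. Running the SEA from both unfolding starts and keeping the better limit finds the global optimum w.h.p. whenever $M<N\le M^{3/2}/(\log M)^{C_0}$.

The results have definite limits. Except for $r=1$, the negative statements concern the initial vector and do not follow the subsequent SEA trajectory. Theorem 5 concerns only the first of the two eigenproblems. Cumulants are taken as exact, and kurtosis laws with atoms or symmetric extreme endpoints are not covered. Convolutive mixtures, whose sources are translates of one another, would require a different separation argument.

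## References

[1] E. Kofidis and P. A. Regalia, Tensor approximation and signal processing applications, *Contemp. Math.* 280, AMS, 2001.

[2] E. Kofidis and P. A. Regalia, On the best rank-1 approximation of higher-order supersymmetric tensors, *SIAM J. Matrix Anal. Appl.* 23 (2002).

[3] O. Shalvi and E. Weinstein, Super-exponential methods for blind deconvolution, *IEEE Trans. Inform. Theory* 39 (1993).

[4] L. De Lathauwer, B. De Moor and J. Vandewalle, On the best rank-1 and rank-$(R_1,\dots,R_N)$ approximation of higher-order tensors, *SIAM J. Matrix Anal. Appl.* 21 (2000).

[5] T. G. Kolda and J. R. Mayo, Shifted power method for computing tensor eigenpairs, *SIAM J. Matrix Anal. Appl.* 32 (2011).

[6] A. Montanari and E. Richard, A statistical model for tensor PCA, *NIPS*, 2014.

[7] T. Szwagier, X. Mai and J. H. de Morais Goulart, A random matrix analysis of symmetric tensor unfolding, arXiv:2611.05137.

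[8] A. Anandkumar, R. Ge and M. Janzamin, Sample complexity analysis for learning overcomplete latent variable models through tensor methods, arXiv:1408.0553.

[9] R. Ge and T. Ma, On the optimization landscape of tensor decompositions, *NIPS*, 2017.

[10] Y. Wu and K. Zhou, Lower bounds for the convergence of tensor power iteration on random overcomplete models, *COLT*, 2023.

[11] L. De Lathauwer, J. Castaing and J.-F. Cardoso, Fourth-order cumulant-based blind identification of underdetermined mixtures, *IEEE Trans. Signal Process.* 55 (2007).

[12] S. B. Hopkins, T. Schramm and J. Shi, A robust spectral algorithm for overcomplete tensor decomposition, *COLT*, 2019.

[13] S. B. Hopkins, T. Schramm, J. Shi and D. Steurer, Fast spectral algorithms from sum-of-squares proofs, *STOC*, 2016.

[14] P. W. Anderson, Absence of diffusion in certain random lattices, *Phys. Rev.* 109 (1958).

[15] J. O. Lee and K. Schnelli, Extremal eigenvalues and eigenvectors of deformed Wigner matrices, *Probab. Theory Related Fields* 164 (2016).

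[16] P. von Soosten and S. Warzel, Non-ergodic delocalization in the Rosenzweig–Porter model, *Lett. Math. Phys.* 109 (2019).

[17] M. Aizenman and S. Warzel, *Random Operators*, AMS, 2015.

[18] J. A. Tropp, A comparison principle for functions of a uniformly random subspace, *Probab. Theory Related Fields* 153 (2012).

[19] Y. Bilu and N. Linial, Lifts, discrepancy and nearly optimal spectral gap, *Combinatorica* 26 (2006).
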